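# Proximal Policy Optimization in the Continuous-Time Limit: Logarithmic Trust Regions and Spectral Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time reinforcement learning, an advantage estimated from one transition of length $h$ carries noise of size $h^{-1/2}$. Policy gradient methods average this noise away, but the clipped objective of proximal policy optimization (PPO) does not. We determine what PPO becomes as $h\to0$. We first show that the noise creates a hard trust region, whose radius is a negative power of $\log(1/h)$ and whose shape is set by the tails of the policy score. We then prove that the iterates approach a normalized steepest ascent flow, and find the order of the iteration count under gradient domination. For Gaussian policies with bounded mean, the underlying norm is a supremum norm. For the linear–quadratic regulator it is a spectral norm, and PPO becomes a preconditioned form of the orthogonalized gradient update used in Muon, with step $2\log(1+\epsilon)/\log(1/h)$.

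## 1 Introduction

A controlled diffusion is usually observed only at discrete times. An algorithm for such a system should therefore be understood as the observation interval $h=\Delta t$ tends to zero.

Hernandez, Qing, Zhou and Zhu [1] estimate the continuous-time advantage from single transitions using the PhiBE generator. They pass the estimates to vanilla policy gradient, natural policy gradient, TRPO or PPO, and treat these four updates as interchangeable. The first three use the estimates only through one average, in which the Brownian noise cancels.

PPO [2] is different, because it clips a sample according to the sign of its estimated advantage. For small $h$, that sign is almost a fair coin. We ask what the clipped objective optimizes in this regime.

### Our contribution

First, we identify the limit of one PPO update, for nonlinear controlled diffusions and finite batches. The clipped objective is asymptotically linear inside an explicit convex set and tends to $-\infty$ outside it. The set is determined by large deviations of the score, rather than by the Fisher matrix.

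Second, we derive the limiting flow of the iteration. Under gradient domination, we obtain upper and lower bounds of the same order on the iteration count. The final error separates into a clipping term and a sampling term.

Third, we compute the limit for Gaussian policies. In the linear–quadratic regulator (LQR), PPO needs $\Theta(\log(1/h))$ iterations and reaches accuracy $\log^{-2}(1/h)$, and this accuracy is sharp. Replacing maximization by two gradient steps with a fixed learning rate gives an update that diverges as $h\to0$.

### Related work

**Small time steps.** The degeneration of value-based methods and the growth of policy gradient variance are studied in [3, 4]. The continuous-time PPO of [5] uses a penalty in place of clipping. The flow in [6] is a small-learning-step limit of a modified surrogate. We know of no earlier analysis of the clipped objective as $h\to0$.

**Clipping and trust regions.** Clipping does not in general enforce a trust region [7, 8]. Ao et al. [9] impose the ratio bound as a constraint and solve the resulting problem over unrestricted policies. That constraint allows no change of mean within a Gaussian family. Shao et al. [10] observed that clipping produces a nonzero mean gradient from random rewards. The same mechanism underlies (5) below, which is our starting point.

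**Convergence of PPO.** The guarantees in [11, 12, 13] concern a fixed discrete-time problem. For example, [12] assumes bounded scores and bounded advantage estimates. Both bounds fail here, and the way they fail determines the limit.

**Spectral steepest ascent.** Orthogonalized gradient updates were introduced as optimizers in [14, 15]. Here such an update arises from the PPO objective itself.

## 2 PPO from discrete observations

We use the setting of [1]. The state is $s\in\mathbb R^d$, the action is $a\in\mathcal A\subseteq\mathbb R^m$, and the model has drift $b$, covariance $\Sigma=\sigma\sigma^\top$, reward $r$ and discount rate $\beta>0$.

A positive policy density $\pi_\theta(a|s)$ induces the diffusion with policy-averaged drift and covariance. Let $V^\theta$ be its discounted value for the reward $r-\lambda\log\pi_\theta$, and let $J(\theta)=\int V^\theta d\rho_0$. The occupancy measure $\rho^\theta$ is the law of this diffusion, started from $\rho_0$, at an independent $\operatorname{Exp}(\beta)$ time. The advantage and score are

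$$
A^\theta=r-\lambda\log\pi_\theta+b\cdot\nabla V^\theta+\tfrac12\Sigma:\nabla^2V^\theta-\beta V^\theta,
\qquad \psi=\nabla_\theta\log\pi_\theta .
$$

A sample consists of $s\sim\rho^\theta$, $a\sim\pi_\theta(\cdot|s)$, and the increment $\Delta s=s_h-s$ of $ds_t=b(s_t,a)dt+\sigma(s_t,a)dW_t$ started at $s$. The estimator of [1], with the exact critic, is

$$
\hat A=r-\lambda\log\pi_\theta+\frac{\Delta s}{h}\cdot\nabla V^\theta+\frac{\Delta s^\top\nabla^2V^\theta\Delta s}{2h}-\beta V^\theta. \tag{1}
$$

Write $\mathbb E_n$ for the average over $n$ independent samples, and set $\hat g=\mathbb E_n[\hat A\psi]$.

Fix $\epsilon\in(0,1)$ and a compact convex search set $\Theta\subset\mathbb R^p$. The current parameter $\theta$ lies in a compact set $\Theta_0\subset\operatorname{int}\Theta$. For $v\in\Theta-\theta$, let $\varrho_v=\pi_{\theta+v}/\pi_\theta$, and let $\bar\varrho_v$ be its projection onto $[1-\epsilon,1+\epsilon]$. The increase of the clipped objective is

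$$
D(v)=\mathbb E_n\big[\min\{\varrho_v\hat A,\bar\varrho_v\hat A\}-\hat A\big]. \tag{2}
$$

A *PPO step* is a measurably chosen maximizer of $D$ over $\Theta-\theta$. We impose no other restriction on its length.

**Assumption 1.** Put $w=1+|s|+|a|$. Uniformly in $\theta\in\Theta_0$, we have $V^\theta\in C^2$ and

$$
|b|+|\sigma|+|\nabla V^\theta|+|\nabla^2V^\theta|\le Cw,\qquad
|r|+|\log\pi_\theta|+|V^\theta|\le Cw^2,\qquad \mathbb Ew^8\le C.
$$

For $f\in\{b,\sigma\}$, we have $|f(s,a)-f(s',a)|\le C(w+|s'|)|s-s'|$. Finally, $\beta\nabla J(\theta)=\mathbb E[A^\theta\psi]$.

These properties hold under the standing assumptions of [1]; see Theorem 3.9, Proposition A.1 and Remark A.3 there.

**Overview.** Section 3 treats one step, Section 4 the iteration, and Section 5 Gaussian policies. Full proofs are in the appendix.

## 3 The PPO step

### 3.1 Noise turns clipping into a barrier

Let $\omega=|\sigma^\top\nabla V^\theta|$ and $x^\pm=\max(\pm x,0)$.

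**Lemma 3.1 (Noise in the advantage).** *Under Assumption 1, for $h\le1$,*

$$
\hat A=\frac{\omega\xi}{\sqrt h}+Y,\qquad
\mathbb E[Y^2|s,a]\le Cw^6,\qquad
\big|\mathbb E[Y|s,a]-A^\theta\big|\le C\sqrt h\,w^4, \tag{3}
$$

*where $\xi$ is standard normal given $(s,a)$.*

Considering the two signs of $\hat A$ gives $D=G-\Pi$, where

$$
G(v)=\mathbb E_n[(\bar\varrho_v-1)\hat A],\qquad
\Pi(v)=\mathbb E_n\big[(\varrho_v-1-\epsilon)^+\hat A^-+(1-\epsilon-\varrho_v)^+\hat A^+\big]. \tag{4}
$$

By (3), $\mathbb E[\hat A^\pm|s,a]=\omega/\sqrt{2\pi h}+O(w^3)$. Hence, for fixed $v$ with $\mathbb E[\varrho_vw^3]<\infty$,

$$
\mathbb ED(v)=-\frac{1}{\sqrt{2\pi h}}\,\mathbb E\big[\omega\,(|\varrho_v-1|-\epsilon)^+\big]+O(1). \tag{5}
$$

The leading term penalizes both sides of the clipping interval, whatever the true advantage. It suggests that PPO can afford to clip only a fraction of about $\sqrt h$ of the samples. The tails of the score should then decide the step.

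### 3.2 The limiting trust region

**Assumption 2 (Tails of the score).** The map $\theta\mapsto\log\pi_\theta(a|s)$ is $C^2$ on $\Theta$. Put

$$
H=1+\sup_{\Theta}\big(|\nabla_\theta\log\pi_\theta|+|\nabla_\theta^2\log\pi_\theta|\big).
$$

There are $q\ge1$ and a continuous function $N_\theta(v)$, positively homogeneous in $v$ and positive for $v\ne0$, such that the following hold uniformly in $\theta\in\Theta_0$ and $v\neq0$.

(i) $\mathbb E\exp(cH^q)\le C$ for some $c,C>0$.

(ii) As $t\to\infty$,

$$
\mathbb E\big[w^4;\ v\cdot\psi>tN_\theta(v)\big]\le e^{-(\frac12-o(1))t^q},\qquad
\mathbb P\big(v\cdot\psi>tN_\theta(v),\ \omega\ge 1/t\big)\ge e^{-(\frac12+o(1))t^q}.
$$

(iii) For each $r_0>0$ there is $c>0$ such that $\mathbb P(|\varrho_v-1|\ge\epsilon+c,\ \omega\ge c)\ge c$ whenever $v\in\Theta-\theta$ and $|v|\ge r_0$.

Condition (ii) says that $N_\theta(v)$ is the scale of the upper tail of $v\cdot\psi$, and that the noise is present on that tail. Section 5 verifies the assumption for two standard classes.

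The function $N_\theta$ is subadditive. Otherwise $N_\theta(u+v)=k(N_\theta(u)+N_\theta(v))$ for some $u,v$ and $k>1$. The tail event for $u+v$ at level $t$ would then lie in the union of those for $u$ and $v$ at level $kt$, contradicting (ii).

Set $t_+=\log(1+\epsilon)$ and $t_-=-\log(1-\epsilon)$, so that $t_+<t_-$. Define

$$
\delta=\big(\log(1/h)\big)^{-1/q},\qquad
\|v\|_\theta=\max\left\{\frac{N_\theta(v)}{t_+},\frac{N_\theta(-v)}{t_-}\right\}. \tag{6}
$$

This is a possibly asymmetric norm, uniformly equivalent to $|\cdot|$. Its dual norm and steepest ascent directions are

$$
\|g\|_\theta^*=\max_{\|u\|_\theta\le1}g\cdot u,\qquad
\mathcal S(\theta)=\operatorname*{argmax}_{\|u\|_\theta\le1}\nabla J(\theta)\cdot u.
$$

**Theorem 3.2 (Limit of the clipped objective).** *Let Assumptions 1 and 2 hold, and fix $\zeta\in(0,1)$. There are $C,h_0>0$ such that the following hold for $h\le h_0$, $n\ge1/h$ and $\theta\in\Theta_0$.*

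*(a) With probability at least $1-Ch^{\zeta/20}$,*

$$
D(v)\le-h^{-\zeta/20}\quad\text{for all }v\in\Theta-\theta\text{ with }\|v\|_\theta\ge(1+\zeta)\delta.
$$

*(b) There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C$ such that*

$$
D(v)\le\hat g\cdot v+\delta^2\Xi\ \text{ if }\|v\|_\theta\le2\delta,\qquad
D(v)\ge\hat g\cdot v-\delta^2\Xi\ \text{ if }\|v\|_\theta\le(1-\zeta)\delta.
$$

*In particular, on the event in (a), every PPO step satisfies*

$$
\|v\|_\theta\le(1+\zeta)\delta,\qquad
\hat g\cdot v\ge(1-\zeta)\delta\|\hat g\|_\theta^*-2\delta^2\Xi. \tag{7}
$$

*For fixed $\theta$, if $h\to0$ and $nh\to\infty$, then $\operatorname{dist}(v/\delta,\mathcal S(\theta))\to0$ in probability.*

*Proof sketch.* When $\|v\|_\theta=x\delta$, the ratio leaves the clipping interval with probability $h^{1/(2x^q)+o(1)}$. Multiplied by the noise level $h^{-1/2}$, this vanishes for $x<1$ and diverges for $x>1$. A maximal inequality transfers both conclusions to the batch. ∎

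**Remark 3.3.** The quantity $nh$ is the total observation time. Part (a) constrains every inner solver that does not decrease the clipped objective. Dividing the advantages by their standard deviation does not change the maximizers. Parts (a) and (b) also hold for any critic fitted on independent data that satisfies the same growth and tail conditions.

## 4 Convergence of the iteration

Let $\theta_{k+1}-\theta_k$ be a PPO step computed from a fresh batch at $\theta_k$. We freeze the iteration if it leaves $\Theta_0$. The proofs show that this has vanishing probability on the horizons considered.

**Assumption 3.** The function $J$ has a locally Lipschitz gradient on an open set $U\ni\theta_0$, and $\Theta_0=\{\theta\in U:J(\theta)\ge J_0\}$ for some $J_0<J(\theta_0)$.

Throughout this section, $h\to0$ and $nh\to\infty$.

### 4.1 The limiting flow

**Theorem 4.1 (The PPO flow).** *Let Assumptions 1–3 hold, and let $\theta^h$ be the piecewise linear path with $\theta^h(k\delta)=\theta_k$. For every $T$, the distance in $C([0,T])$ from $\theta^h$ to the set of Lipschitz solutions of*

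$$
\dot\theta(\tau)\in\mathcal S(\theta(\tau)),\qquad\theta(0)=\theta_0, \tag{8}
$$

*tends to zero in probability.*

*Proof sketch.* By (7), any limit path has speed at most one and increases $J$ at rate at least $\|\nabla J\|_\theta^*$. Only steepest ascent has both properties. ∎

Unlike the policy gradient flow of [1], this flow does not slow down as the gradient becomes small.

### 4.2 Iteration count and accuracy

**Theorem 4.2 (Convergence under gradient domination).** *Let Assumptions 1–3 hold. Suppose that $J^*=\max_{\Theta_0}J>J(\theta_0)$, and that $|\nabla J|^2\ge\mu(J^*-J)$ on $\Theta_0$ for some $\mu>0$. Then there are $T_0,T_1>0$ with the following properties.*

*(a) With probability tending to one, $J^*-J(\theta_k)\ge\frac12(J^*-J(\theta_0))$ for all $k\le T_0/\delta$.*

*(b) For each fixed $T\ge T_1$ and $k=\lceil T/\delta\rceil$,*

$$
J^*-J(\theta_k)=O_{\mathbb P}\Big(\delta^2+\frac1{nh}\Big). \tag{9}
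$$

*Proof sketch.* The square root of the gap changes by $O(\delta)$ per step. It has negative drift of order $\delta$ until it reaches the level $\delta+(nh)^{-1/2}$. ∎

## 5 Gaussian policies

Let $\pi_\theta(\cdot|s)=\mathcal N(m_\theta(s),\Gamma)$ with a fixed covariance $\Gamma\succ0$.

### 5.1 Nonlinear dynamics with bounded means

**Proposition 5.1 (Supremum norm).** *Let Assumptions 1 and 2 of [1], which include uniform ellipticity, hold near $\Theta$. Suppose that:*

- *$m_\theta(s)$ and its first two $\theta$-derivatives are bounded and jointly continuous;*
- *$\theta\mapsto m_\theta$ is injective, and $\partial_\theta m_\theta(\cdot)v\not\equiv0$ for $v\ne0$;*
- *no $V^\theta$ with $\theta\in\Theta_0$ is constant on a ball.*

*Then Assumption 2 above holds with $q=2$. Thus $\delta=\log^{-1/2}(1/h)$, and*

$$
\|v\|_\theta=\frac{\sup_s|\Gamma^{-1/2}\partial_\theta m_\theta(s)v|}{\log(1+\epsilon)}.
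$$

The occupancy measure does not appear in this norm. In the limit, a rarely visited state restricts the step as much as a typical one.

### 5.2 The linear–quadratic regulator

Let $b=\mathsf As+\mathsf Ba$, $r=-\frac12(s^\top Qs+a^\top Ra)$ and $m_K(s)=Ks$. Assume that $\sigma$ is constant, that $Q,R,\Sigma\succ0$, and that $\rho_0$ has compact support.

Call $K$ *stabilizing* if $F_K=\mathsf A+\mathsf BK$ is Hurwitz. Its stationary covariance $S_K$ then solves $F_KS_K+S_KF_K^\top+\Sigma=0$. For a full-rank matrix $Z$, let $\operatorname{polar}(Z)$ be the matrix obtained by replacing its singular values by one.

**Theorem 5.2 (Spectral ascent).** *Let $h\to0$ and $nh\to\infty$.*

*(a) On every compact set $\Theta_0$ of stabilizing gains, Assumptions 1 and 2 hold with $q=1$ and*

$$
\|v\|_K=\frac{\|\Gamma^{-1/2}vS_K^{1/2}\|_{\rm op}}{2\log(1+\epsilon)}.
$$

*If $\nabla J(K)$ has full rank, the PPO step at $K$ is*

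$$
v=\frac{2\log(1+\epsilon)}{\log(1/h)}
\Big[\Gamma^{1/2}\operatorname{polar}\big(\Gamma^{1/2}\nabla J(K)S_K^{-1/2}\big)S_K^{-1/2}+o_{\mathbb P}(1)\Big]. \tag{10}
$$

*(b) Suppose that $K_0$ is not optimal, and that every gain with $J(K)\ge J(K_0)$ is stabilizing and lies in $\operatorname{int}\Theta$. Then Theorems 4.1 and 4.2 apply with $\delta=1/\log(1/h)$, and $J^*$ is the optimum over all gains.*

*(c) Suppose in addition that $\Gamma=\lambda R^{-1}$, the optimal covariance, and that $\log(nh)=o(\log(1/h))$. There is $c>0$ such that, for fixed $T$ and $k=\lceil T/\delta\rceil$, with probability tending to one,*

$$
\max\{J^*-J(K_k),\ J^*-J(K_{k+1})\}\ge c\delta^2.
$$

The search set $\Theta$ may contain destabilizing gains. For any stabilizing $K_0$, the stability condition in (b) holds when $\beta$ is small enough. Part (c) shows that the term $\delta^2$ in (9) cannot be removed.

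### 5.3 Gradient steps on the clipped objective

Implementations, including that of [1], take a few gradient steps on $D$. The same threshold governs these steps.

**Proposition 5.3 (Gradient of the mean objective).** *In the LQR problem, fix a stabilizing $K$, $\zeta\in(0,1)$ and $r_1>0$, and let $\bar D=\mathbb ED$. As $h\to0$,*

$$
\nabla\bar D(v)\to\beta\nabla J(K)\quad\text{uniformly on }\|v\|_K\le(1-\zeta)\delta.
$$

*For all sufficiently small $h$,*

$$
v\cdot\nabla\bar D(v)\le-h^{-\zeta/20}\quad\text{whenever }(1+\zeta)\delta\le\|v\|_K\le r_1.
$$

Inside the trust region, gradient steps on $\bar D$ thus reproduce vanilla policy gradient. Now suppose that $\nabla J(K)\ne0$, that the learning rate $\eta$ is fixed, and that the advantages are not standardized. The first step tends to $\eta\beta\nabla J(K)$, which lies outside the region. The second step then has an unbounded component opposite to the first.

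## 6 Conclusion

As the observation interval vanishes, the noise in the advantage turns PPO into normalized steepest ascent, with a logarithmic step and a norm set by the tails of the score. The results are asymptotic and the logarithms grow slowly, so they do not conflict with the experiments of [1] at fixed $h$ and small learning rates. We have not treated heavy-tailed scores, directions with different tail exponents, or a critic fitted on the actor's own batch.

## References

1. M. Hernandez, X. Qing, M. Zhou, Y. Zhu. Continuous-time policy gradient from discrete data: convergence analysis and model-free algorithms. arXiv:2610.28580.
2. J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347.
3. C. Tallec, L. Blier, Y. Ollivier. Making deep Q-learning methods robust to time discretization. ICML, 2019.
4. R. Munos. Policy gradient in continuous time. JMLR 7, 2006.
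5. H. Zhao, W. Tang, D. Yao. Policy optimization for continuous reinforcement learning. NeurIPS, 2023.
6. R.-A. Lascu, D. Šiška, Ł. Szpruch. PPO in the Fisher–Rao geometry. arXiv:2506.03757.
7. Y. Wang, H. He, C. Wen, X. Tan. Truly proximal policy optimization. arXiv:1903.07940.
8. C. C.-Y. Hsu, C. Mendler-Dünner, M. Hardt. Revisiting design choices in proximal policy optimization. arXiv:2009.10897.
9. Y. Ao et al. Bounded ratio reinforcement learning. arXiv:2604.18578.
10. R. Shao et al. Spurious rewards: rethinking training signals in RLVR. arXiv:2506.10947.
11. N.-C. Huang et al. PPO-Clip attains global optimality: towards deeper understandings of clipping. arXiv:2312.12065.
12. L. Döring et al. An approximate ascent approach to prove convergence of PPO. arXiv:2602.03386.
13. J. Su, M. Liu, Y. Zhang, C. Wu. A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273.
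14. D. Carlson, V. Cevher, L. Carin. Stochastic spectral descent for restricted Boltzmann machines. AISTATS, 2015.
15. K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Online note, 2024.
16. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
17. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14, 1982.
18. H. Mohammadi, A. Zare, M. Soltanolkotabi, M. Jovanović. Convergence and sample complexity of gradient methods for the model-free linear–quadratic regulator problem. IEEE Trans. Automat. Control 67, 2022.

## A Appendix

Constants may depend on $\epsilon$ and $\zeta$, but not on $h$, $n$ or $\theta\in\Theta_0$. We take $h$ sufficiently small.

### A.1 Preliminary estimates

**Proof of Lemma 3.1.** All norms and expectations in this proof are conditional on $(s,a)$. Linear growth gives $\|s_t-s\|_4\le Cw\sqrt t$ for $t\le1$. Hence $\|f(s_t,a)-f(s,a)\|_2\le Cw^2\sqrt t$ for $f\in\{b,\sigma\}$. By the Itô isometry,

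$$
\Delta s=\sigma(s,a)W_h+e,\qquad\|e\|_2\le Cw^2h.
$$

Put $\omega\xi=\nabla V^\theta\cdot\sigma W_h/\sqrt h$, with $\xi$ an independent standard normal where $\omega=0$. Every remaining term of (1) has $L^2$ norm at most $Cw^3$. Moreover,

$$
|\mathbb E\Delta s/h-b|\le Cw^2\sqrt h,\qquad
|\mathbb E[\Delta s\Delta s^\top]/h-\Sigma|\le\frac{\|e\|_2(\|\Delta s\|_2+\|\sigma W_h\|_2)}h\le Cw^3\sqrt h.
$$

Multiplying by the bounds on $\nabla V^\theta$ and $\nabla^2V^\theta$ completes the proof. ∎

We use the following maximal inequality [16, Example 19.7 and Corollary 19.35]. Let $f_v$ be indexed by a subset of $\{|v|\le r_0\}\subset\mathbb R^p$ containing zero. If $f_0=0$ and $|f_v-f_{v'}|\le F|v-v'|$, then

$$
\mathbb E\sup_v|\mathbb E_nf_v-\mathbb Ef_v|\le C_p\,r_0\|F\|_2/\sqrt n. \tag{11}
$$

By the definition of $H$, the function $\log\varrho_v$ is $H$-Lipschitz in $v$, and

$$
|\nabla_v\log\varrho_v-\psi|\le H|v|,\qquad|\log\varrho_v-v\cdot\psi|\le H|v|^2. \tag{12}
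$$

All moments of $H$ are bounded. Hölder's inequality and (3) give $\mathbb E[H^jw^4]\le C_j$ and $\|H^j\hat A\|_2\le C_jh^{-1/2}$. Also $|\mathbb E[\hat A|s,a]|\le Cw^3$. The bias bound in (3) now yields

$$
\mathbb E|\hat g-\beta\nabla J|\le C\big(\sqrt h+(nh)^{-1/2}\big). \tag{13}
$$

Finally, $e^{-\delta^{-q}}=h$. By Assumption 2(i), we can fix $\Lambda$ such that

$$
\mathbb P(H>\Lambda/\delta)\le Ch^4. \tag{14}
$$

### A.2 Proofs of the main results

**Proof of Theorem 3.2.** We omit the subscript $\theta$.

*Step 1: linearization of $G$.* Let $k_v=\bar\varrho_v-1-v\cdot\psi$. The Lipschitz function $x\mapsto\operatorname{clip}(e^x,1-\epsilon,1+\epsilon)-1-x$ has derivative at most $C|x|$ in absolute value almost everywhere. By (12), $k_v$ is therefore $C\delta H^2$-Lipschitz on $\{\|v\|\le2\delta\}$, and $k_0=0$. On this set, $|\mathbb E[k_v\hat A]|\le C\delta^2$, and (11) gives

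$$
\mathbb E\sup_{\|v\|\le2\delta}\big|G(v)-\hat g\cdot v-\mathbb E[k_v\hat A]\big|\le C\delta^2(nh)^{-1/2}. \tag{15}
$$

*Step 2: the penalty inside the region.* Let $\mathcal E$ be the set of $(s,a)$ for which $|\varrho_v-1|>\epsilon$ for some $\|v\|\le(1-\zeta)\delta$. Choose a net $\{u_j\}$ of $\{\|u\|\le1\}$ with Euclidean mesh $\zeta t_+/(4\Lambda)$ and bounded cardinality.

Suppose that $H\le\Lambda/\delta$. By (12), for each such $v$ there is $j$ with

$$
|\log\varrho_v-(1-\zeta)\delta\,u_j\cdot\psi|\le\zeta t_+/4+C\delta\le\zeta t_+/2.
$$

On $\mathcal E$, some sign and some $j$ therefore satisfy

$$
\pm u_j\cdot\psi>\frac{1-\zeta/2}{1-\zeta}\,\frac{t_\pm}\delta\ge\frac{1+\zeta/2}{\delta}\,N(\pm u_j).
$$

We have $(1+\zeta/2)^q/2\ge1/2+\zeta/4$. Assumption 2(ii), together with (14) and Cauchy–Schwarz, gives $\mathbb E[w^4;\mathcal E]\le Ch^{1/2+\zeta/8}$.

Since $q\ge1$, each fixed moment of $He^{C\delta H}$ is bounded for small $h$. Apply Hölder's inequality with exponent $p'\in(1,4/3]$ on $w^3\mathbf 1_{\mathcal E}$, taking $p'$ close to one. This gives

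$$
\mathbb E\big[He^{C\delta H}w^3;\mathcal E\big]\le Ch^{1/2+\zeta/16}. \tag{16}
$$

For $\|v\|\le(1-\zeta)\delta$, the integrand of $\Pi(v)$ is at most $e^{C\delta H}|\hat A|\mathbf 1_{\mathcal E}$. Hence

$$
\mathbb E\sup_{\|v\|\le(1-\zeta)\delta}\Pi(v)\le Ch^{\zeta/16}\le C\delta^2. \tag{17}
$$

Since $\Pi\ge0$ and $nh\ge1$, Steps 1 and 2 prove (b).

*Step 3: clipping outside the region.* We claim that there is $c_1\in(0,1)$ such that, whenever $\|v\|\ge(1+\zeta)\delta$, the event

$$
\mathcal B_v=\{|\varrho_v-1|\ge\epsilon+c_1,\ \omega\ge\delta,\ w\le h^{-1/8}\}
$$

has probability at least $h^{1/2-\zeta/10}$. Note that $\mathbb P(w>h^{-1/8})\le Ch$.

Choose $r_0$ so that $\Lambda|v|^2\le\zeta t_+\|v\|/12$ for $|v|\le r_0$. If $|v|>r_0$, the claim follows from Assumption 2(iii).

Otherwise, choose the sign for which $N(\pm v)=t_\pm\|v\|$, and put $t=(1-\zeta/4)/\delta$. By Assumption 2(ii) and (14), the event

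$$
\{\pm v\cdot\psi>tN(\pm v),\ \omega\ge\delta,\ H\le\Lambda/\delta,\ w\le h^{-1/8}\}
$$

has probability at least $h^{1/2-\zeta/8+o(1)}-Ch$. On this event, (12) gives

$$
\pm\log\varrho_v\ge(1-\zeta/3)\,t_\pm\|v\|/\delta\ge(1+\zeta/3)\,t_\pm.
$$

This proves the claim.

*Step 4: the empirical barrier.* Define

$$
f_v=\min\{1,(\varrho_v-1-\epsilon)^+\}\,\mathbf 1_{\{\sqrt h\hat A\le-\delta/2\}}
+(1-\epsilon-\varrho_v)^+\,\mathbf 1_{\{\sqrt h\hat A\ge\delta/2\}}.
$$

Then $\Pi(v)\ge\delta\,\mathbb E_nf_v/(2\sqrt h)$.

On $\mathcal B_v$, Lemma 3.1 gives $\mathbb P(\sqrt h|Y|>\delta/2\,|\,s,a)\le Ch^{1/4}/\delta^2\to0$. Since $\mathbb P(\xi\ge1)>0.15$, each indicator in $f_v$ has conditional mean at least $1/10$ there. Step 3 gives $\mathbb Ef_v\ge c\,h^{1/2-\zeta/10}$ for $\|v\|\ge(1+\zeta)\delta$.

For these $v$ we obtain $D(v)\le Z-c\,\delta h^{-\zeta/10}$, where

$$
Z=\sup_{\Theta-\theta}|G(v)|+\frac{\delta}{2\sqrt h}\sup_{\Theta-\theta}|\mathbb E_nf_v-\mathbb Ef_v|.
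$$

The functions $f_v$ and $(\bar\varrho_v-1)\hat A$ vanish at $v=0$, and have Lipschitz constants $3H$ and $2H|\hat A|$. Also $|\mathbb EG(v)|\le C$. Thus (11) and $nh\ge1$ give $\mathbb EZ\le C$.

By Markov's inequality, $Z\le h^{-\zeta/20}$ with probability at least $1-Ch^{\zeta/20}$. Since $\delta h^{-\zeta/20}\to\infty$, this proves (a).

*Step 5: maximizers.* A maximizer has $D(v)\ge D(0)=0$, so (a) bounds its norm. Comparing it through (b) with a maximizer of $\hat g\cdot v$ on $\{\|v\|\le(1-\zeta)\delta\}$ gives (7). If $nh\to\infty$, then (13) gives

$$
\nabla J\cdot v/\delta\ge(1-\zeta)\|\nabla J\|^*-o_{\mathbb P}(1).
$$

Since $\zeta$ is arbitrary, the last assertion follows by compactness. ∎

**Proof of Theorem 4.1.** Let $\mathcal G_k$ be the event in Theorem 3.2(a) at step $k$, and let $\mathcal F_k$ be generated by the earlier batches. Put $\alpha=\delta+(nh)^{-1/2}$ and

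$$
\Omega_k=\{\theta_0,\dots,\theta_k\in\Theta_0\}\cap\mathcal G_0\cap\dots\cap\mathcal G_{k-1}.
$$

On $\Omega_k\cap\mathcal G_k$, the step has length $O(\delta)$ and stays in a fixed compact subset of $U$. Taylor's formula and (7) give

$$
J(\theta_{k+1})-J(\theta_k)\ge(1-\zeta)\delta\|\nabla J(\theta_k)\|^*_{\theta_k}-\delta e_k, \tag{18}
$$

where $e_k=C(|\hat g_k-\beta\nabla J(\theta_k)|+\delta+\delta\Xi_k)$. By (13), $\mathbb E[e_k|\mathcal F_k]\le C\alpha$ on $\Omega_k$.

Let $k_T=\lceil T/\delta\rceil$. Then

$$
\sum_{k<k_T}\mathbb P(\Omega_k\setminus\mathcal G_k)\le Ck_Th^{\zeta/20}\to0,\qquad
\delta\sum_{k<k_T}\mathbb E[e_k\mathbf 1_{\Omega_k}]\to0.
$$

Since $J(\theta_0)>J_0$, induction in (18) shows that $\mathbb P(\Omega_{k_T})\to1$. So for every $\zeta$, with probability tending to one, the iterates up to $k_T$ lie in $\Theta_0$ and satisfy

$$
\|\theta_{k+1}-\theta_k\|_{\theta_k}\le(1+\zeta)\delta,\qquad
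J(\theta_{k_T})-J(\theta_0)\ge(1-\zeta)\delta\sum_{k<k_T}\|\nabla J(\theta_k)\|^*_{\theta_k}-\zeta.
$$

It remains to show that any deterministic sequence of such paths, with $h,\zeta\to0$, has a subsequence converging to a solution of (8). We use De Giorgi's energy–dissipation argument.

The paths are equi-Lipschitz, so a subsequence converges uniformly to a path $\theta$ in $\Theta_0$. Convexity and continuity of the norms give $\|\dot\theta\|_\theta\le1$ almost everywhere. Hence $\nabla J\cdot\dot\theta\le\|\nabla J\|_\theta^*$. Passing to the limit in the sum gives

$$
\int_0^T\nabla J(\theta)\cdot\dot\theta\,d\tau=J(\theta(T))-J(\theta_0)\ge\int_0^T\|\nabla J(\theta)\|^*_\theta\,d\tau.
$$

The integrands therefore agree almost everywhere, which is (8). ∎

**Proof of Theorem 4.2.** Take $\zeta=1/2$ and $y_k=(J^*-J(\theta_k))^{1/2}$. Since $J\le J^*$ on $U$, a gradient step with a small fixed learning rate shows that $|\nabla J|^2\le C(J^*-J)$ on $\Theta_0$.

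On $\Omega_k\cap\mathcal G_k$ it follows that $|y_{k+1}^2-y_k^2|\le C\delta(y_k+\delta)$. Treating $y_k\ge\delta$ and $y_k<\delta$ separately gives $|y_{k+1}-y_k|\le C\delta$. This proves (a).

For (b) we use an exponential drift argument, as in [17]. By (18) and gradient domination, $y_{k+1}^2-y_k^2\le-4c\delta y_k+\delta e_k$ on the same event. On $\Omega_k$, define $X_k=(y_{k+1}-y_k)/\delta$ if $\mathcal G_k$ occurs, and $X_k=-2c$ otherwise. Then $|X_k|\le C$ and, when $y_k>0$,

$$
X_k\le-2c+\frac{e_k}{2y_k}.
$$

For a large constant $M$, we have $\mathbb E[X_k|\mathcal F_k]\le-c$ on $\Omega_k\cap\{y_k\ge M\alpha\}$. On this event, $\mathbb E[e^{\kappa X_k}|\mathcal F_k]\le1-\kappa c/2$ for a small constant $\kappa>0$.

Set $L_k=e^{\kappa(y_k-M\alpha)/\delta}\mathbf 1_{\Omega_k}$. If $y_k<M\alpha$, then $L_{k+1}\le C$. Therefore

$$
\mathbb EL_{k+1}\le(1-\kappa c/2)\,\mathbb EL_k+C,\qquad L_0\le e^{\kappa y_0/\delta}.
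$$

Hence $\mathbb EL_k\le C$ for $k\ge2y_0/(c\delta)$. Markov's inequality and $\mathbb P(\Omega_{k_T})\to1$ give $y_{k_T}=O_{\mathbb P}(\alpha)$ for $T\ge2y_0/c$. ∎

### A.3 Proofs for Gaussian policies

The vector $z=\Gamma^{-1/2}(a-m_\theta(s))$ is standard normal and independent of $s$. Put $u=|\Gamma^{-1/2}(m_{\theta+v}(s)-m_\theta(s))|$. Then

$$
\log\varrho_v=uz_1-u^2/2, \tag{19}
$$

where $z_1$ is a standard normal scalar independent of $s$. If $u\ge c$, then $\varrho_v\le(1-\epsilon)/2$ with conditional probability bounded below. For Assumption 2(iii), it therefore suffices to find a set of states of probability at least $c$ on which $u,\omega\ge c$.

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

**Proof of Proposition 5.1.** We first show that for every open ball $O$ there is $c>0$ with

$$
\rho^\theta\big(O\cap\{|\nabla V^\theta|\ge c\}\big)\ge c\quad\text{for all }\theta\in\Theta_0. \tag{20}
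$$

By [1, Theorem 3.9] with a point mass as initial law, $V^\theta(s)$ is continuous in $\theta$. The Hessian bound then makes $\nabla V^\theta$ continuous in $\theta$, locally uniformly in $s$. The measure $\rho^\theta$ is weakly continuous in $\theta$, by Step 3 of the proof of that theorem. It has full support by ellipticity.

Since $V^\theta$ is not constant on $O$, its gradient is bounded away from zero on a smaller ball. The portmanteau theorem gives (20) near each $\theta$, and compactness makes it uniform. By ellipticity, $\omega\ge c|\nabla V^\theta|$.

Let $M_\theta(s)=\Gamma^{-1/2}\partial_\theta m_\theta(s)$ and $N_\theta(v)=\sup_s|M_\theta(s)v|$. This function is continuous because $\partial^2_\theta m$ is bounded. We have

$$
v\cdot\psi=z\cdot M_\theta(s)v,\qquad H\le C(1+|z|),\qquad w\le C(1+|s|)(1+|z|).
$$

These give (i) and the upper bound in (ii).

Fix $\zeta\in(0,1)$. By compactness of $\Theta_0\times\{|v|=1\}$, there are finitely many balls such that, for every $(\theta,v)$, we have $|M_\theta(s)v|\ge(1-\zeta)N_\theta(v)$ on one of them. By (20), the probability in (ii) is at least $c_\zeta\bar\Phi(t/(1-\zeta))$ for large $t$. Since $\zeta$ is arbitrary, the lower bound follows.

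The same covering argument on the compact set of pairs $(\theta,v)$ with $v\in\Theta-\theta$ and $|v|\ge r_0$ gives (iii), by injectivity and (19). ∎

**Proof of Theorem 5.2.**

*Step 1: standard LQR identities.* Let $U$ be the set of gains for which $F_K-\beta I/2$ is Hurwitz; these are the gains of finite value. On $U$, we have $V^K=-\frac12s^\top P_Ks+c_K$, where $P_K\succ0$ solves

$$
F_K^\top P_K+P_KF_K-\beta P_K+Q+K^\top RK=0. \tag{21}
$$

Up to a constant, $J(K)=-\operatorname{tr}(P_K\Sigma_\beta)/(2\beta)$ with $\Sigma_\beta=\Sigma+\beta\int ss^\top d\rho_0$. Thus $J$ is a negative multiple of the usual LQR cost for the matrix $\mathsf A-\beta I/2$. It is smooth and has compact superlevel sets; see [18].

Put $E_K=RK+\mathsf B^\top P_K$ and $X_K=\int ss^\top d\rho^K\succ0$. Subtracting two copies of (21) gives

$$
2\beta\big(J(K)-J(K+v)\big)=\operatorname{tr}\big(X_{K+v}(2v^\top E_K+v^\top Rv)\big).
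$$

Hence $\beta\nabla J=-E_KX_K$. The part of $A^K$ that is odd in $z$ is $-z^\top\Gamma^{1/2}E_Ks$, and $\psi=\Gamma^{-1/2}zs^\top$. So $\mathbb E[A^K\psi]=-E_KX_K$ as well.

Completing the square in the identity above, and also applying it at the optimal gain $K^*$, gives

$$
c|K-K^*|^2\le J^*-J(K)\le C|\nabla J(K)|^2 \tag{22}
$$

on compact subsets of $U$.

*Step 2: tails of the occupancy measure.* Let $K$ range over a compact set of stabilizing gains. A sample from $\rho^K$ can be written as

$$
s=e^{\tau F_K}s_0+C_\tau^{1/2}y,\qquad C_\tau=\int_0^\tau e^{tF_K}\Sigma e^{tF_K^\top}dt,
$$

with independent $\tau\sim\operatorname{Exp}(\beta)$, $s_0\sim\rho_0$ and standard normal $y$. The first term is bounded, and $C_\tau\uparrow S_K$ uniformly in $K$. In particular, all moments are bounded and Assumption 1 holds.

Put $\mathsf m=\|\Gamma^{-1/2}vS_K^{1/2}\|_{\rm op}$. Here $u=|\Gamma^{-1/2}vs|$ and $v\cdot\psi=uz_1$. For all $\zeta\in(0,1)$ and $x\ge0$,

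$$
u\le\mathsf m|S_K^{-1/2}s|\le\mathsf m(|y|+C),\qquad
\mathbb P(u\ge x\mathsf m)\ge c_\zeta\,\bar\Phi\Big(\frac{x}{1-\zeta}\Big). \tag{23}
$$

To prove the second bound, restrict to $\tau$ so large that $C_\tau\succeq(1-\zeta)^2S_K$. Project $\Gamma^{-1/2}vs$ on a leading left singular vector of $\Gamma^{-1/2}vS_K^{1/2}$. Given $(\tau,s_0)$, this projection is Gaussian with standard deviation at least $(1-\zeta)\mathsf m$.

*Step 3: proof of (a).* Take $N_K(v)=\mathsf m/2$ and $\chi=|(y,z)|$. Then $H\le C(1+\chi^2)$ and $w\le C(1+\chi)$, which gives (i) with $q=1$.

By (23), $v\cdot\psi\le\frac12\mathsf m(\chi+C)^2$. Thus $v\cdot\psi>tN_K(v)$ forces $\chi>\sqrt t-C$, which gives the upper bound in (ii).

For the lower bound, use the event $\{u\ge\mathsf m\sqrt{t/2},\ z_1>\sqrt{t/2}\}$. By (23), it has probability at least $e^{-(1/2+o(1))t}$. On it, $v\cdot\psi>tN_K(v)$ and $\omega\ge c|s|\ge c\sqrt t$. Taking $x=1$ in (23) gives (iii).

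Finally, set $M=\Gamma^{-1/2}vS_K^{1/2}$ and $Z=\Gamma^{1/2}\nabla J\,S_K^{-1/2}$. Then $\nabla J\cdot v=\operatorname{tr}(Z^\top M)$. For full-rank $Z$, the unique maximizer on $\|M\|_{\rm op}\le2t_+$ is $2t_+\operatorname{polar}(Z)$. Theorem 3.2 gives (10).

*Step 4: proof of (b).* By compactness, the hypothesis persists on $\{J\ge J_0\}$ for some $J_0<J(K_0)$. Assumption 3 holds for this set, and (22) gives gradient domination.

For the comment following the theorem, fix a stabilizing $K_0$. On $\{J\ge J(K_0)\}$ we have $\operatorname{tr}(P_K\Sigma_\beta)\le\operatorname{tr}(P_{K_0}\Sigma_\beta)$, which stays bounded as $\beta\to0$. Hence $\beta P_K\prec Q$ for small $\beta$, and (21) shows that $F_K$ is Hurwitz.

*Step 5: proof of (c).* When $\Gamma=\lambda R^{-1}$, the advantage is affine in $a$. Consequently $\mathbb E[(\varrho_v-1-v\cdot\psi)A^K]=0$.

Take $\zeta=1/2$. By (3) and (16), $|\mathbb E[k_v\hat A]|\le C\sqrt h$ for $\|v\|_K\le\delta/2$. Then (15) and (17) give, uniformly in $K\in\Theta_0$,

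$$
\mathbb E\sup_{\|v\|_K\le\delta/2}|D(v)-\hat g\cdot v|\le C\delta^2(nh)^{-1/2}+Ch^{1/32}=o\big(\delta(nh)^{-1/2}\big). \tag{24}
$$

By (3), $\sqrt{nh}\,\hat g$ is the sum of $\sqrt n\,\mathbb E_n[\omega\xi\psi]$, a deterministic term, and a term of order $O_{\mathbb P}(\sqrt h)$. Given the states and actions, the first coordinate of the first term is Gaussian with variance $\mathbb E_n[\omega^2\psi_1^2]$. This variance is bounded below with probability tending to one. Therefore, for each $x>0$,

$$
\mathbb P\big(\sqrt{nh}\,|\hat g|\le x\big)\le Cx+o(1).
$$

If a maximizer had $\|v\|_K\le\delta/4$, the supremum in (24) would be at least $\delta\|\hat g\|_K^*/8$. The last two displays show that this has vanishing probability, uniformly in $K$. Hence $|K_{k+1}-K_k|\ge c\delta$ with probability tending to one, and (22) proves (c). ∎

**Proof of Proposition 5.3.** The sets $\{\varrho_v=1\pm\epsilon\}$ are null, and $v\mapsto\varrho_v$ is continuously differentiable in $L^1(w^3d\mathbb P)$. We may therefore differentiate the expectation of (2):

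$$
\nabla\bar D(v)=\mathbb E[\nabla\varrho_v\,\hat A]
-\mathbb E\Big[\nabla\varrho_v\big(\hat A^+\mathbf 1_{\{\varrho_v>1+\epsilon\}}-\hat A^-\mathbf 1_{\{\varrho_v<1-\epsilon\}}\big)\Big].
$$

For $\|v\|_K\le(1-\zeta)\delta$, the first term tends uniformly to $\beta\nabla J$ by (3) and (12). The second is $O(h^{\zeta/16})$ by (16). This proves the first claim.

By (19), $v\cdot\nabla\varrho_v=u(z_1-u)\varrho_v$. Substitute $\mathbb E[\hat A^\pm|s,a]=\omega/\sqrt{2\pi h}+O(w^3)$, note that $\omega$ depends only on $s$, and integrate in $z_1$. Uniformly for $\|v\|_K\le r_1$,

$$
v\cdot\nabla\bar D(v)=O(1)-\frac1{\sqrt{2\pi h}}\,
\mathbb E\Big[\omega u\Big(\varphi\big(\tfrac{t_+}u-\tfrac u2\big)+\varphi\big(\tfrac{t_-}u+\tfrac u2\big)\Big)\Big]. \tag{25}
$$

Let $\ell=\log(1/h)$ and $u_0=t_+\sqrt{2/\ell}$. In the stated range, $2t_+(1+\zeta)/\ell\le\mathsf m\le C$. By (23),

$$
\mathbb P(u\ge u_0)\ge h^{1/(4(1+\zeta)^2)+o(1)},\qquad
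\frac{\mathbb P(u>\ell^{1/4})}{\mathbb P(u\ge u_0)}\le C\exp\Big(-\frac{c\sqrt\ell-Cu_0^2}{\mathsf m^2}\Big)\to0.
$$

On $\{u_0\le u\le\ell^{1/4}\}$ we have $\omega\ge cu$. There the integrand in (25) is at least

$$
c\,u_0^2\exp\Big(-\frac{t_+^2}{2u_0^2}-\frac{\sqrt\ell}8\Big)=h^{1/4+o(1)}.
$$

Since $1-(1+\zeta)^{-2}\ge3\zeta/4$, we conclude that $v\cdot\nabla\bar D(v)\le C-h^{-3\zeta/16+o(1)}$. This is at most $-h^{-\zeta/20}$ for small $h$. ∎
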